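\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Common Noise Can Make Join-Idle-Queue Optimal\\ in the Many-Server Heavy-Traffic Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Join-Idle-Queue (JIQ) is known to be suboptimal in heavy traffic. We show that this depends on how the variance of the system grows with its size. Consider $N$ exponential servers with equal mean rates. A common finite-state Markov environment modulates the arrival and service rates, which are bounded above and away from zero. Let $\epsilon$ be the spare capacity and $v$ the variance rate of the net input. (i) If $v$ is of order $N^2$, the stationary total queue length under JIQ, scaled by $2\epsilon/v$, is within $O(1/N+1/\log(N/\epsilon))$ of a unit exponential in Wasserstein distance. Hence JIQ is asymptotically optimal when $\epsilon=N^{1-\alpha}$ for every $\alpha>0$, although the queue lengths do not equalize. (ii) More generally, if the modulation does not cancel in the aggregate and $v/(N\epsilon)\to\infty$, the many-server limit is a Gamma law with shape $1+\lim 2N/v$. (iii) The optimality in (i) fails if the arrivals can switch off. In an explicit example it also fails when the random routing step of JIQ is changed to favor shorter queues.
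\end{abstract}

\section{Introduction}

A load balancer that feeds $N$ parallel queues can at best imitate a single queue with the combined capacity of all servers. If the spare capacity is $\epsilon$ and the net input has variance rate $v$, this pooled queue is approximately exponential with mean $v/(2\epsilon)$ in heavy traffic. A basic question is how little control is needed to attain this benchmark when $\epsilon=N^{1-\alpha}$ and $N\to\infty$.

Hurtado-Lange and Maguluri~\cite{HM} proved the exponential limit for Join-Shortest-Queue (JSQ) when $\alpha$ is large, and in continuous time it holds for all $\alpha>1$~\cite{JHM}. Zhou and Shroff~\cite{ZS} treated a slotted model and a class of policies that push the queue vector towards a cone. They distinguished two scalings. If $v$ is linear in $N$ they obtain the limit for $\alpha>4$, and if $v$ is quadratic they obtain it for $\alpha>3$. Independent bounded servers or sources cannot produce a quadratic variance. The second scaling therefore describes \emph{common noise}, such as a traffic surge or a slowdown that affects many servers at once. In~\cite{ZS} the same policies are optimal in both scalings. We ask whether common noise changes which policies are optimal.

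It does, and the change concerns one of the simplest policies. Join-Idle-Queue (JIQ)~\cite{Lu} sends a job to an idle server if there is one, and to a random server otherwise. It is optimal in large systems at fixed load~\cite{Stolyar} and in the Halfin--Whitt regime~\cite{MBLW}, but it is a standard example of a policy that fails in heavier traffic. For a fixed number of servers it is not heavy-traffic optimal~\cite{ZWTSS}, and the known remedy is a threshold that grows with the congestion~\cite{KL,ZTS}. For $\alpha=1$, Gupta and Walton~\cite{GW} predicted a Gamma law of shape $2$, that is, twice the pooled waiting time, and You~\cite{You} recently proved it. Modulated rates have been studied for JSQ with fixed $N$~\cite{HG}, and for Power-of-$d$ with fast independent environments~\cite{Kal}. These works do not treat JIQ under common noise.

We work in continuous time and route jobs one at a time. The servers are exponential with equal mean rates. All rates are driven by one finite-state Markov chain and are bounded above and away from zero. This is the usual model of JIQ with an environment added. It differs from the batch model of~\cite{ZS}, so the exponents are not directly comparable. We make three contributions.

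First, in the quadratic scaling JIQ attains the pooled exponential limit, and is asymptotically optimal, for every $\alpha>0$ (Theorem~\ref{thm:1}). The error bound is uniform in $N$ and in the load. The dispatcher does not even need to know all the idle servers. It may probe $d$ random servers for idleness, and this is optimal if and only if $d\to\infty$, however slowly. The queue vector does not collapse to the diagonal: two typical queues differ by an amount comparable to their lengths.

Second, we find the limit law of JIQ in all scalings from linear to quadratic, provided that the modulation does not cancel in the aggregate and the pooled queue length per server diverges (Theorem~\ref{thm:2}). The law is Gamma with shape $1+\lim 2N/v$. Under these conditions JIQ is therefore optimal exactly when the variance is superlinear. Informally, its loss is set by the private noise of the queues, whose variances add up to $2N$, while the benchmark is set by the variance $v$ of the total.

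Third, we identify two ways in which the optimality breaks down (Theorem~\ref{thm:3}). It fails if the arrival rate vanishes in some state of the environment. It can also fail if the policy balances \emph{more}. We give a system and a policy that uses idle servers first and otherwise picks a queue no longer than the one JIQ would pick, and yet is worse than JIQ by a constant factor. Without modulation and for $\alpha=1$, JIQ is the worst of the policies of this kind covered by~\cite{You}.

The reduction of the exponential limit to a bound on the product of queue length and unused service follows the drift method~\cite{ES} and its Stein version~\cite{ZSstein,ZS}. The environment is handled by Poisson equations, as in~\cite{HG}. The product is usually bounded through state-space collapse, which is absent here. Nor can one average the queue profile at a frozen total, as in~\cite{GW,You}, because in the quadratic scaling the total moves as fast as the profile. Our replacement is Lemma~\ref{lem:3}. Substantial idleness requires many queues to be nearly empty together, and the private noise of the queues makes this rare, by a logarithmic factor, while the total is large. The estimate can be viewed as a quantitative relative, uniform in $N$, of the theorem of Reiman and Williams~\cite{RW} that the pushing processes of a reflected Brownian motion do not charge intersections of faces.

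\section{System model and preliminaries}

The environment $\xi(t)$ is an irreducible Markov chain on a finite set, with generator $G$ and stationary law $\pi$. It does not depend on $N$. There are $N\ge2$ servers, each with an infinite buffer, and $Q_n$ is the number of jobs at server $n$. In state $\xi$, jobs arrive at rate $N\lambda(\xi)$, and server $n$ completes jobs at rate $\mu_n(\xi)$ while it is busy. The rates may depend on $N$, and they satisfy
\[
\pi(\mu_n)=1,\qquad \pi(\lambda)=1-\eta,\qquad \eta\in(0,\tfrac12].
\]
The spare capacity is $\epsilon=N\eta$. Except in part 1 of Theorem~\ref{thm:3}, we assume that for a fixed $\kappa>0$,
\begin{equation}\label{eq:rates}
\kappa\le\lambda(\xi),\ \mu_n(\xi)\le 1/\kappa\qquad\text{for all }\xi\text{ and }n.
\end{equation}

We write $\av{\cdot}$ for the average over servers, or over ordered pairs $i\ne j$ when two indices appear. Put $\bar\mu=\av{\mu_n}$. The positive constants $c,C$ may change from line to line. They depend only on $G$, on $\kappa$, and on quantities declared fixed. They never depend on $N$, $\eta$ or the policy.

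Let $b_n$ solve the Poisson equation $Gb_n=\mu_n-\lambda-\eta$ with $\min_\xi b_n(\xi)=1$, and put $\bar b=\av{b_n}$. The oscillation of $b_n$ is at most $Ca$, where
\[
a=\max_{\xi,n}\max\{|\mu_n(\xi)-1|,\ |\lambda(\xi)-1+\eta|\}\le C
\]
is the amplitude of the modulation. The asymptotic variance rate of $\int(\lambda-\bar\mu)(\xi(t))\,dt$ is
\[
\sigma^2=\sum_{\xi,\xi'}\pi(\xi)G(\xi,\xi')\big(\bar b(\xi')-\bar b(\xi)\big)^2 .
\]
Define
\[
v=2N+N^2\sigma^2,\qquad s^2=\frac{v}{N^2},\qquad h=\frac{v}{2N\epsilon}=\frac{s^2}{2\eta},\qquad Y=\frac{2\epsilon}{v}\sum_{n=1}^NQ_n .
\]
Up to the additive term $\epsilon$, $v$ is the variance rate of arrivals minus potential services. The number $h$ is the pooled benchmark per server. Note that $2/N\le s^2\le C$. The \emph{quadratic scaling} is the case $s\ge s_0$ for a fixed $s_0>0$.

We use the following functions of the state. The corrected queue lengths and their moments are
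\[
y_n=Q_n+b_n(\xi)\ge1,\qquad m=\av{y_n},\qquad M_k=\av{y_n^k},\qquad X=m/h.
\]
Thus $|X-Y|\le C/h$. The fractions of servers with no job and with one job are $z$ and $z_1$. The unused service rates are $u_n=\mu_n\one\{Q_n=0\}$ and $u=\av{u_n}$, so that $\kappa z\le u\le z/\kappa$.

All expectations are in steady state unless stated otherwise. Let $\Delta F$ be the change of $F$ in a transition of the chain $(Q,\xi)$. The generator is $\LL F=\sum\text{rate}\cdot\Delta F$, and we put $\Gamma(F,F')=\sum\text{rate}\cdot\Delta F\,\Delta F'$. Then
\[
\LL(FF')=F\LL F'+F'\LL F+\Gamma(F,F').
\]
The total jump rate is bounded, so $\E\,\LL F=0$ for every integrable $F$. We call this \emph{testing with $F$}. We also use the Foster--Lyapunov comparison theorem~\cite{MT,GZ}: if $F,f,g\ge0$ and $\LL F\le -f+g$, then $\E f\le\E g$. If moreover $g$ is constant and $f$ has finite sublevel sets, a stationary law exists. It is unique here, since the system can empty from every state.

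\begin{definition}
A sequence of policies, along which $h\to\infty$, is asymptotically optimal if $\E Y\to1$.
\end{definition}

Finally, $d_W(Y,Y')=\sup|\E g(Y)-\E g(Y')|$, with the supremum over $1$-Lipschitz $g$, is the Wasserstein distance, and $Z$ is an exponential random variable with mean one.

\section{Main Results}

We start with a reduction that applies to all policies.

\begin{lemma}\label{lem:1}
Suppose that routing depends only on the current state and that the stationary queue lengths have all moments. Then $\E u=\eta$ and
\begin{equation}\label{eq:mean}
\E m=h-\frac1N+\frac{\E[mu]}{\eta}.
\end{equation}
If $\varphi'$ is bounded by $L$ and is $L$-Lipschitz, then
\begin{equation}\label{eq:stein}
\Big|\E[\varphi'(X)-\varphi(X)]+\eta^{-1}\E[u\varphi(X)]\Big|\le CL/h .
\end{equation}
Consequently,
\begin{equation}\label{eq:reduce}
\Big|\E Y-1-\frac{2\E[mu]}{s^2}\Big|\le\frac Ch,\qquad d_W(Y,Z)\le\frac{2\E[mu]}{s^2}+\frac Ch,
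\end{equation}
and $\PP(X\le t)\le 2t+C/(th)$ for $0<t\le1$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:1}.
\end{proof}

The computation behind \eqref{eq:mean} also applies to the pooled queue, which is stochastically smaller than the total queue length under any policy. Hence $\E Y\ge1-C/h$ for every policy, which justifies the definition of optimality. It remains to control $\E[mu]$ for the following policies.

\begin{definition}[Class $\Pi(d)$]
Under a \emph{pull policy}, an arrival is sent with probability $p=p(Q)$ to a uniformly chosen idle server, and otherwise to a uniformly chosen server. Here $p=0$ when $z=0$. For $1\le d\le N$, the policy is in $\Pi(d)$ if
\[
\tfrac12\min\{1,dz\}\le p\le dz .
\]
\end{definition}

\begin{remark}
JIQ has $p=\one\{z>0\}$ and is in $\Pi(N)$. The policy that probes $d$ servers with replacement, joins an idle one if it finds one, and otherwise routes at random has $p=1-(1-z)^d$ and is in $\Pi(d)$. Neither policy ever compares two nonempty queues.
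\end{remark}

\begin{lemma}\label{lem:2}
Every pull policy has a stationary law with all moments. For each fixed integer $k\ge1$,
\begin{equation}\label{eq:mom}
\E[(\eta+\lambda p)M_k]\le C\,\E M_{k-1}.
\end{equation}
Moreover,
\begin{equation}\label{eq:basic}
\E[(\eta+\lambda p+u)m]+\eta^2\E m^2\le C,\qquad \E[(\lambda p+u)m]\ge\tfrac14 .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:2}.
\end{proof}

Lemma~\ref{lem:2} gives only $\E[mu]=O(1)$, which random routing also satisfies. The gain comes from the logarithm in the next lemma.

\begin{lemma}\label{lem:3}
For every pull policy and every $K\ge1$,
\begin{equation}\label{eq:pair}
\E\av{\frac{m}{y_i+y_j}}\le C,\qquad \E\big[m\av{\one\{|y_i-y_j|\le K\}}\big]\le CK,
\end{equation}
and
\begin{equation}\label{eq:log}
\E\Big[m\log m\cdot z_1\Big(z+\frac{p\,m^2}{M_2}\Big)\Big]\le C .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:3}.
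\end{proof}

We can now treat the quadratic scaling.

\begin{theorem}\label{thm:1}
Assume \eqref{eq:rates} and $v\ge s_0^2N^2$ for a fixed $s_0>0$. For every $N\ge2$, every $\eta\in(0,\frac12]$ and every policy in $\Pi(d)$, the following hold.
\begin{enumerate}
\item We have
\[
\frac cd-C\eta\ \le\ \E Y-1\ \le\ d_W(Y,Z)\ \le\ C\Big(\frac1d+\frac1{\log(1/\eta)}\Big).
\]
Thus, as $\eta\to0$, the policy is asymptotically optimal if and only if $d\to\infty$. In particular, if $\epsilon=N^{1-\alpha}$ with any $\alpha>0$, then JIQ is asymptotically optimal and $Y$ converges to $Z$.
\item For a uniformly chosen pair $i\ne j$ and $0<t\le1$,
\[
\PP\big(|Q_i-Q_j|\le t^2h\big)\le C(t+\eta/t).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $J=z(z-1/N)\ge0$. The number of idle servers increases at rate $N\av{\mu_n\one\{Q_n=1\}}$ and decreases at rate at least $N\lambda p$. Hence
\begin{equation}\label{eq:J}
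\LL J\le 2z\av{\mu_n\one\{Q_n=1\}}-2\lambda p\,(z-1/N).
\end{equation}
No transition moves $m$ and $J$ in the same direction, so $\Gamma(m,J)\le0$. Also $J\LL m=J(u-\eta)\le u$. Testing with $mJ$, and using $\lambda\ge\kappa$ and \eqref{eq:basic}, gives
\[
\E[mpz]\le C\big(\E[mzz_1]+\eta+1/N\big).
\]
We split $\E[mzz_1]$ according to whether $m\le\eta^{-1/2}$. By $\E z\le\eta/\kappa$ and \eqref{eq:log},
\[
\E[mzz_1]\le C\sqrt\eta+\frac{C}{\log(1/\eta)}\le\frac{C}{\log(1/\eta)} .
\]
The lower bound on $p$ in the definition of $\Pi(d)$ implies $z\le 2p/d+2pz$. Since $d\le N$,
\[
\E[mu]\le C\,\E[mz]\le C\Big(\frac1d+\frac1{\log(1/\eta)}\Big).
\]
The upper bound on $p$ implies $\lambda p+u\le Cdu$, so $\E[mu]\ge c/d$ by \eqref{eq:basic}. Part 1 now follows from \eqref{eq:reduce}, because $s_0\le s\le C$ and $1/h\le C\eta$.

For part 2, apply the second bound of \eqref{eq:pair} with $K=t^2h+C$. It shows that $\PP(|Q_i-Q_j|\le t^2h,\ X>t)\le CK/(th)$. Now add the bound on $\PP(X\le t)$ from Lemma~\ref{lem:1}.
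\end{proof}

The next theorem connects the two scalings. Its condition $a=O(s)$ says that the modulation does not cancel in the aggregate. The condition is automatic in the quadratic scaling and when there is no modulation. It also holds if $\lambda=1-\eta+a_N\tilde\lambda$ and $\mu_n=1+a_N\tilde\mu$ for fixed, distinct, centered functions $\tilde\lambda,\tilde\mu$. In that case $v$ is of order $N+a_N^2N^2$.

\begin{theorem}\label{thm:2}
Consider JIQ under \eqref{eq:rates}. Let $N\to\infty$ with $a=O(s)$, $h\to\infty$ and $2N/v\to r\in[0,1]$. Then $Y$ converges in Wasserstein distance to the Gamma law with density proportional to $x^re^{-x}$ on $(0,\infty)$. In particular $\E Y\to1+r$, and JIQ is asymptotically optimal if and only if $v/N\to\infty$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:4}.
\end{proof}

\begin{remark}
Let $\epsilon=N^{1-\alpha}$ with $\alpha>0$, and let $v$ be of order $N^\beta$ with $1\le\beta\le2$. Then $h\to\infty$ means $\alpha>2-\beta$. This range cannot be enlarged. Indeed $Y\ge(1-z)/h$ and $\E z\to0$, so if $h$ is bounded, any limit of $Y$ is bounded away from zero.
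\end{remark}

Our last result shows that two ingredients of Theorem~\ref{thm:1} cannot be dropped. For the second we use the following \emph{two-zone system}. The environment switches between two states at rate one. The servers form zones $A$ and $B$ of size $N/2$. Listed by environment state, the rates are
\[
\lambda=(\tfrac34-\eta,\ \tfrac54-\eta),\qquad \mu^A=(\tfrac74,\ \tfrac14),\qquad \mu^B=(\tfrac14,\ \tfrac74).
\]
The \emph{zone policy} sends a job to a uniformly chosen idle server if there is one. Otherwise it picks a uniform server, as JIQ does, and sends the job to a shortest queue in that server's zone.

\begin{theorem}\label{thm:3}
\leavevmode
\begin{enumerate}
\item In the quadratic scaling, keep \eqref{eq:rates} except for the lower bound on $\lambda$, and suppose that $\lambda(\xi_0)=0$ for some state $\xi_0$. Then every pull policy has $\E Y\ge1+c$ for all sufficiently small $\eta$, uniformly in $N$.
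\item In the two-zone system, let $N\to\infty$ and $\eta\to0$. Then $\E Y\to1$ under JIQ, but $\liminf\E Y>1$ under the zone policy.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:5}.
\end{proof}

\begin{remark}
Part 2 has an intuitive explanation. Under JIQ the queues of a zone are spread out. As the zone drains, a few of its servers empty early and draw in work. Balancing within the zone removes this early warning, and the servers run out of work together.
\end{remark}

\section{Conclusion}

The growth of the variance with the number of servers determines which load balancing policies are optimal in heavy traffic. In the modulated model studied here, under the conditions of Theorem~\ref{thm:2}, JIQ loses a factor $1+2N/v$ against the pooled queue. This factor is $2$ without common noise and tends to $1$ when common noise dominates. The term $1/d$ in Theorem~\ref{thm:1} has the right order. We do not claim that the logarithmic term does. General service times and unequal mean rates are not treated here.

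\section*{Appendix}
\appendix

\section{Proof of Lemma~\ref{lem:1}}\label{app:1}
\begin{proof}
The Poisson equation gives $\LL m=u-\eta$, so $\E u=\eta$. Also $\Gamma(m,m)=\ell(\xi)-u/N$, where
\[
\ell(\xi)=\sum_{\xi'}G(\xi,\xi')\big(\bar b(\xi')-\bar b(\xi)\big)^2+\frac{\lambda(\xi)+\bar\mu(\xi)}N .
\]
We have $\pi(\ell)=s^2-\eta/N$. Since $\ell\ge0$ and $\pi$ is fixed, $\Gamma(m,m)\le\ell\le Cs^2$. Testing with $m^2$ gives $2\E[m(u-\eta)]+s^2-2\eta/N=0$, which is \eqref{eq:mean}.

Let $f'=\varphi$. The jumps of $X$ are at most $C/h$, so Taylor's formula gives
\[
\LL f(X)=\frac{u-\eta}h\,\varphi(X)+\frac{\Gamma(m,m)}{2h^2}\,\varphi'(X)+O(Ls^2/h^3).
\]
Take expectations and multiply by $h/\eta=2h^2/s^2$. To obtain \eqref{eq:stein}, it remains to show that
\[
\E[(\Gamma(m,m)-s^2)\varphi'(X)]=O(Ls^2/h).
\]
The terms $u/N$ and $\eta/N$ contribute $O(L\eta)=O(Ls^2/h)$. For the rest, let $G\psi=\pi(\ell)-\ell$ with $|\psi|\le Cs^2$. Since $\sum\text{rate}\cdot|\Delta X|\le C/h$,
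\[
\LL\big(\psi(\xi)\varphi'(X)\big)=(\pi(\ell)-\ell)\varphi'(X)+O(Ls^2/h).
\]
Taking expectations proves \eqref{eq:stein}.

The first part of \eqref{eq:reduce} is \eqref{eq:mean} divided by $h$. For the second, let $g$ be $1$-Lipschitz and put $\varphi(x)=\E g(Z)-\E g(x+Z)$. Then $\varphi'-\varphi=g-\E g(Z)$, $|\varphi'|\le1$, $\varphi'$ is $2$-Lipschitz, and $|\varphi(x)|\le x$. Thus \eqref{eq:stein} gives $|\E g(X)-\E g(Z)|\le\E[uX]/\eta+C/h$, as required.

Finally, apply \eqref{eq:stein} with $\varphi(0)=0$ and $\varphi'(x)=\min\{1,(2-x/t)^+\}$. Here $0\le\varphi\le2t$, so $\PP(X\le t)\le\E\varphi'(X)\le2t+C/(th)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:2}}\label{app:2}
\begin{proof}
Server $n$ receives jobs at rate $\lambda(1-p)+\lambda p\,\one\{Q_n=0\}/z$, where $0/0=0$. We call the second part \emph{pulled} arrivals. It follows that
\begin{equation}\label{eq:drift}
\LL y_n=-\eta+u_n+\lambda p\Big(\frac{\one\{Q_n=0\}}z-1\Big).
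\end{equation}
For a smooth function $F$ of $y$, $\LL F$ equals $\sum_n\partial_nF\,\LL y_n$ plus the rate-weighted sum of the second-order Taylor remainders. All jumps of $y_n$ are bounded, and $y_n\le C$ when $Q_n=0$. Hence
\[
\LL M_{k+1}\le-(k+1)(\eta+\lambda p)M_k+CM_{k-1}.
\]
The case $k=1$ gives a stationary law. Induction on $k$ gives finite moments and \eqref{eq:mom}. The cases $k=1,2$ and \eqref{eq:mean} give the first bound in \eqref{eq:basic}.

For $M_2$ we have, more precisely,
\begin{equation}\label{eq:M2}
\LL M_2=-2(\eta+\lambda p)m+\av{\Gamma(y_n,y_n)}+e,\qquad 0\le e\le C(u+p).
\end{equation}
Arrivals and services contribute $\lambda+\bar\mu-u$ to $\av{\Gamma(y_n,y_n)}$, and $1/N$ times this amount to $\Gamma(m,m)$. The environment contributes $O(a^2)$ to the former and, by Jensen's inequality, no more to the latter. Therefore
\[
\LL(M_2-m^2)\ge-2(\lambda p+u)m+(1-1/N)(\lambda+\bar\mu-u).
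\]
The last term has mean $(1-1/N)(2-2\eta)\ge\frac12$. This proves the second bound in \eqref{eq:basic}.
\end{proof}

The proofs of Lemmas~\ref{lem:1} and~\ref{lem:2} do not use the lower bound on $\lambda$.

\section{Proof of Lemma~\ref{lem:3}}\label{app:3}
\begin{proof}
Put $\mathcal E=1+(\eta+p+u)m$. By \eqref{eq:basic} and $\lambda\ge\kappa$, we have $\E\,\mathcal E\le C$.

\emph{Proof of \eqref{eq:pair}.} Let $\rho$ be a smooth convex function on $[1,\infty)^2$ with $|\partial_1\rho|,|\partial_2\rho|\le1$ and $0\le\rho(x_1,x_2)\le x_1+x_2$. Put $R=\av{\rho(y_i,y_j)}\le2m$. Let $\mathcal R$ be the rate-weighted sum of the Taylor remainders of $R$. By \eqref{eq:drift}, $\LL R=\mathcal R+O(\eta+p+u)$. Also $|R\,\LL m|\le C\mathcal E$ and $|\Gamma(m,R)|\le C$. Testing with $mR$ gives
\[
\E[m\mathcal R]\le C.
\]
By convexity, each pair and each transition makes a nonnegative contribution to $\mathcal R$. Every coordinate has a unit jump of rate at least $\kappa$, namely a service if the server is busy and an arrival if it is idle.

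For $\rho=\sqrt{x_1^2+x_2^2}$ we have $\partial_1^2\rho=x_2^2/\rho^3$. A unit jump of the smaller coordinate therefore has remainder at least $c/(x_1+x_2)$. For $\rho=\sqrt{(x_1-x_2)^2+K^2}-K$, a unit jump has remainder at least $c/K$ when $|x_1-x_2|\le K$. These two choices prove \eqref{eq:pair}.

\emph{Proof of \eqref{eq:log}.} For $x,w\ge1$ define
\[
f(x,w)=\begin{cases}wx\log(x/w)+\tfrac12(w^2-x^2),&x\le w,\\ 0,&x>w.\end{cases}
\]
For $x\le w$,
\begin{gather*}
f_x=w\log(x/w)+w-x,\qquad f_w=x\log(x/w)+w-x,\\
f_{xx}=w/x-1,\qquad f_{xw}=\log(x/w),\qquad f_{ww}=1-x/w.
\end{gather*}
Thus $f$ is $C^2$, its second derivatives are at most $w/x$ in absolute value, and
\[
-w\log^+(w/x)\le f_x\le0,\qquad 0\le f_{xx}\le w,\qquad 0\le f_w\le w.
\]
We test with $F=\av{f(x_{ij},m)}$, where $x_{ij}=y_i+y_j$. Put $f_{ij}=f_x(x_{ij},m)$ and $\phi_i=\frac1{N-1}\sum_{j\ne i}f_{ij}$. Let $\phi_*$ be the average of $\phi_k$ over idle servers $k$, when there are any. By \eqref{eq:drift}, the first-order part of $\LL F$ is
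\begin{equation}\label{eq:first}
(u-\eta)\av{f_w(x_{ij},m)}-2\eta\av{f_{ij}}+2\av{u_if_{ij}}+2\lambda p\big(\phi_*-\av{\phi_n}\big).
\end{equation}
We bound the four terms in turn. The first is at most $um$. Since $\log^+t\le\sqrt t$, the second is at most $\eta^2m^2+\av{m/x_{ij}}$.

If $Q_i=0$ and $Q_j=1$, then $x_{ij}\le C$ and so
\begin{equation}\label{eq:corner}
f_{ij}\le-m\log m+Cm.
\end{equation}
Such pairs form a fraction at least $zz_1$ of all pairs, and every $f_{ij}$ is nonpositive. Hence the third term is at most $-c\,zz_1m\log m+C\mathcal E$.

For the fourth term, fix an idle server $k$. For $n\ne k$, the pair $\{k,n\}$ cancels, and
\[
\phi_k-\phi_n=\frac1{N-1}\sum_{j\ne k,n}(f_{kj}-f_{nj}).
\]
Since $y_k\le y_n+C$ and $0\le f_{xx}\le m$, each summand is at most $Cm$. Suppose that $m$ exceeds a large constant, that $Q_j=1$, and that $y_n\ge m/2$. Then $k,j,n$ are distinct and $f_{nj}\ge-m$. By \eqref{eq:corner}, the summand is then at most $-m\log m+Cm$. By the Paley--Zygmund inequality, the fraction of servers with $y_n\ge m/2$ is at least $m^2/(4M_2)$. Hence the fourth term of \eqref{eq:first} is at most
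\[
-c\,pz_1\frac{m^2}{M_2}\,m\log m+C\mathcal E .
\]
For bounded $m$ this also holds, after increasing $C$.

It remains to bound the Taylor remainders. Along any jump, $m/x_{ij}$ changes by a bounded factor. Fix a pair $(i,j)$. Environment jumps, services at $i$ or $j$, and non-pulled arrivals at $i$ or $j$ have bounded total rate, and each has remainder $O(m/x_{ij})$. Jumps at other servers have total rate $O(N)$ and remainder $O(N^{-2}m/x_{ij})$. Pulled arrivals at $i$ or $j$ have remainder $O(m)$, and their rate averaged over pairs is $2\lambda p$. Altogether,
\[
\LL F\le-c\,m\log m\cdot z_1\Big(z+\frac{pm^2}{M_2}\Big)+C\Big(\mathcal E+\eta^2m^2+\av{m/x_{ij}}\Big).
\]
The last bracket has bounded mean by \eqref{eq:basic} and \eqref{eq:pair}. This proves \eqref{eq:log}.
\end{proof}

\section{Proof of Theorem~\ref{thm:2}}\label{app:4}
\begin{proof}
We may argue along subsequences. If $s$ is bounded away from zero, then $r=0$ and $\eta\to0$, and Theorem~\ref{thm:1} with $d=N$ applies. So assume $s\to0$, and take $N$ large. Then $a,\eta\le Cs$, and all rates $\lambda,\mu_n$ are $1+O(s)$. Here $p=\one\{z>0\}$. Put
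\[
\zeta=1-z_1\ge z,\qquad z'=z-p/N\ge0.
\]
From \eqref{eq:J},
\begin{equation}\label{eq:J2}
\LL J\le-2z'\zeta+Csz+Cpz_1/N\le-z\zeta+Cs^2p .
\end{equation}
The second inequality uses $1/N\le s^2$ and $Csz\le z^2+C^2s^2p$. Idleness-weighted balance relations and a cubic potential are also used in~\cite{You}, for constant rates.

\emph{Step 1: moments.} We have $\Gamma(M_k,J)\le0$, $\LL M_k\le CM_{k-1}$ and $J\le z\zeta$. Testing with $J$ and with $M_kJ$ gives
\[
\E[z\zeta]\le Cs^2,\qquad \E[z\zeta M_k]\le Cs^2\E[pM_k]+C\,\E[z\zeta M_{k-1}].
\]
Use \eqref{eq:mom}, induction on $k$, and the inequality $z\le z\zeta/s+sp$. For $k=1,2,3$ we obtain
\begin{equation}\label{eq:weighted}
\E[z\zeta M_k]\le Cs^2\,\E M_{k-1},\qquad \E[uM_k]\le Cs\,\E M_{k-1}.
\end{equation}
H\"older's inequality on the servers with $Q_n\ne1$ gives
\begin{equation}\label{eq:holder}
m^k\le C+C\zeta^{k-1}M_k,\qquad k=2,3.
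\end{equation}
Testing with $m^3$, and then using \eqref{eq:holder} and \eqref{eq:weighted}, gives
\[
\eta\,\E m^2\le\E[um^2]+Cs^2\E m\le C\eta+Cs^2\E m .
\]
Hence $\E m^2\le Ch^2$.

Next, \eqref{eq:M2} and the bound $\Gamma(m,M_3)\le C(1/N+a^2)M_2$ imply
\begin{align*}
\LL(M_2^2)&\ge2M_2\LL M_2\ge2\kappa M_2-4(\eta+\lambda p)mM_2,\\
\LL(mM_3)&\le-3(\eta+\lambda p)mM_2+Cm^2+uM_3+Cs^2M_2 .
\end{align*}
Testing with $2mM_3-M_2^2$ and using \eqref{eq:weighted} gives $(2\kappa-Cs)\E M_2\le C\,\E m^2$. Thus
\begin{equation}\label{eq:second}
\E m^2\le\E M_2\le Ch^2 .
\end{equation}

\emph{Step 2: the probability that some server is idle.} Fix a smooth function $g$ with compact support in $(0,\infty)$. We have
\[
|\LL g(X)|\le C(u/h+s^2/h^2),\qquad |\Gamma(M_2,g(X))|\le Cs^2m/h .
\]
By \eqref{eq:weighted} and \eqref{eq:second}, testing with $M_2\,g(X)$ gives $\E[g(X)\LL M_2]=O(s)$. By \eqref{eq:M2},
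\[
\LL M_2=2-2(\eta+\lambda p)m+O(s+p).
\]
Moreover $\E[pm]\le C$, $\eta\E m\le Cs^2$ and $\E[p|g(X)|]\le C\E[pm]/h\to0$. Therefore
\begin{equation}\label{eq:pull}
\E[pm\,g(X)]=\E g(X)+o(1).
\end{equation}

\emph{Step 3: further idle servers are negligible.} Fix a smooth $\chi\ge0$ with compact support in $(0,\infty)$. We show that
\begin{equation}\label{eq:extra}
\E[\chi(X)z']=o(\eta).
\end{equation}
Where $\chi(X)\ne0$ we have $m\ge ch$. Split according to whether $M_2>Kh^2$. By \eqref{eq:mom} with $k=2$, \eqref{eq:second} and \eqref{eq:log},
\[
\E[\chi(X)pz_1]\le\frac{C}{Kh}+\frac{CK}{h\log h}.
\]
With $K=\sqrt{\log h}$ this is $o(1/h)$. Now test with $J\chi(X)$. The terms $J\LL\chi(X)$ and $\Gamma(J,\chi(X))$ are $O(z/h)$. The first inequality in \eqref{eq:J2}, together with $1/(Nh)\le\eta$, gives
\[
\E[\chi(X)z'\zeta]\le C(s+1/h)\eta+\frac CN\E[\chi(X)pz_1]=o(\eta).
\]
On the other hand, \eqref{eq:holder} with $k=3$, \eqref{eq:weighted} and \eqref{eq:second} give, for every $\delta>0$,
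\[
\E[\chi(X)z\,\one\{\zeta\le\delta\}]\le C\delta h^{-3}\E[z\zeta M_3]\le C\delta\eta .
\]
Thus $\E[\chi(X)z']\le C\delta\eta+o(\eta)/\delta$, which proves \eqref{eq:extra}.

\emph{Step 4: the limit.} We have $u=p/N+z'+O(sz)$ and $1/(Nh\eta)=2N/v$. By \eqref{eq:pull} and \eqref{eq:extra},
\[
\eta^{-1}\E[uXg(X)]=r\,\E g(X)+o(1).
\]
By \eqref{eq:second}, $X$ is bounded in $L^2$. Apply \eqref{eq:stein} with $\varphi(x)=xg(x)$. Every subsequential limit $X_\infty$ satisfies
\[
\E\big[X_\infty g'(X_\infty)+(1+r-X_\infty)g(X_\infty)\big]=0
\]
for all smooth $g$ with compact support in $(0,\infty)$. On $(0,\infty)$ its law $\nu$ thus solves $(x\nu)'=(1+r-x)\nu$ in the sense of distributions, so it is a multiple of $x^re^{-x}dx$. The last bound of Lemma~\ref{lem:1} excludes an atom at zero. This identifies the limit. The $L^2$ bound gives convergence in $d_W$, and $|X-Y|\le C/h\to0$.
\end{proof}

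\section{Proof of Theorem~\ref{thm:3}}\label{app:5}
\begin{proof}
For a set $A$ of servers, let $Nz^A$ and $Nz_1^A$ be the numbers of its servers with no job and with one job. Let $p_A$ be the probability that an arrival is pulled to an idle server in $A$. Then $\LL z^A\le Cz_1^A-\lambda p_A$ and $\Gamma(m,z^A)\le0$. Testing with $mz^A$ gives
\begin{equation}\label{eq:flow}
\E[\lambda p_Am]\le C\,\E[mz_1^A]+\eta .
\end{equation}

\emph{Part 1.} Take $A$ to be the set of all servers, and let $\eta\le\frac18$. By \eqref{eq:basic} and \eqref{eq:flow},
\[
\E\big[m\av{\one\{Q_n\le1\}}\big]\ge c.
\]
Start from any state with $Q_n\le1$. With probability at least $c$, the environment is in $\xi_0$ throughout $[\frac12,1]$, server $n$ receives no non-pulled arrival in $[0,1]$, and it has a potential service in $[\frac12,1]$. On this event $Q_n(1)=0$. We also have $m(1)\ge1$, and the mean of $|m(1)-m(0)|$ is at most $C$. The conditional mean of $m(1)u_n(1)$ is therefore at least
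\[
\max\{c,\ c\,m(0)-C\}\ge c'm(0).
\]
Averaging over $n$ and over the stationary initial state gives $\E[mu]\ge c$. The claim follows from \eqref{eq:reduce}.

\emph{Part 2.} Here $\sigma^2$ is a positive constant, so Theorem~\ref{thm:1} applies to JIQ. Consider the zone policy, with $p=p_A+p_B=\one\{z>0\}$. The function $b_n$ is the same throughout a zone, so moving an arrival to a shorter queue of its zone can only lower $\LL M_k$. Thus the policy has all moments, and Lemma~\ref{lem:1}, the first bound of \eqref{eq:basic}, and \eqref{eq:flow} hold. If the claim fails, then $\E[mu]\to0$ along a subsequence, by \eqref{eq:reduce}. We derive a contradiction in three steps.

\emph{Step 1: zone $A$ pulls while the total is large.} Let $m_A$ and $m_B$ be the zone averages of $y_n$. Their drifts are $O(\eta+p)$, and $\LL m_B\ge-\eta-\lambda p_A$. The jumps of $b_n$ in zone $B$ are twice as large in absolute value as those of $\bar b$, so $\E\,\Gamma(m_B,m_B)\ge4\sigma^2$. Testing with $m_B^2$ and using $m_B\le2m$ gives
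\[
\E[\lambda p_Am]\ge\sigma^2-\eta\,\E m .
\]
By \eqref{eq:mean}, $\eta\E m\to\sigma^2/2$ along the subsequence. Hence \eqref{eq:flow} gives, eventually,
\begin{equation}\label{eq:zA}
\E[mz_1^A]\ge c .
\end{equation}

\emph{Step 2: zone $A$ stays balanced.} We use the hyperbolic cosine potential of~\cite{PTW}. For a small $\gamma>0$, put $x_n=\gamma(y_n-m_A)$ and $V=\av{\cosh x_n}_A$, where $\av{\cdot}_A$ is the average over $A$. Put
\[
\omega=-\min_{n\in A}x_n,\qquad D=\av{\sinh x_n}_A+\sinh\omega .
\]
If $\omega>0$ and $t\ge-\omega$, then $\sinh t+\sinh\omega\ge\frac{t+\omega}{2\omega}\sinh\omega$. Since $\av{x_n}_A=0$, this gives $D\ge\frac12\sinh\omega$. Also $D\ge\av{\sinh x_n^+}_A$. Hence $D\ge c(V+\cosh\omega)-C$.

Environment jumps do not change $V$. A jump of $\pm1$ at $n\in A$ changes it by
\[
\pm\frac{2\gamma}N\big(\sinh x_n-\av{\sinh x_j}_A\big)+O\Big(\frac{\gamma^2}N(\cosh x_n+V)\Big).
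\]
The first-order terms of the services have a nonpositive sum, because idle servers have the smallest $x_n$. Arrivals enter $A$ at rate at least $N\lambda(1-p_B)/2$, and they always join a shortest queue of $A$. So for small $\gamma$,
\[
\LL V\le-c_1\gamma\lambda(1-p_B)V+C\gamma^2V+C,
\]
where $c_1>0$ and $C$ do not depend on $\gamma$.

For $\eta\le\frac1{12}$ we have $\LL z^B\le\mu^B/2-\lambda p_B\le\lambda(\frac34-p_B)$. No transition changes both $V$ and $z^B$. Hence $\tilde V=V\exp(c_1\gamma z^B)$ satisfies
\[
\LL\tilde V\le(-c_1\gamma\lambda/4+C\gamma^2)\tilde V+C.
\]
Fix $\gamma$ so small that the right side is at most $-c\tilde V+C$.

Let $w=(m+1/\gamma')e^{-\gamma'm_A}$ with $0<\gamma'\le\gamma/2$. An arrival or a service multiplies $w$ by $1+O(\gamma'/N)$, and an environment jump multiplies it by $1+O(\gamma')$. Every transition changes $\tilde V$ by a bounded factor. For a small fixed $\gamma'$ we therefore have $\LL(w\tilde V)\le-cw\tilde V+Cw$. The comparison theorem gives $\E[w\tilde V]\le C\,\E w$.

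To bound $\E w$, put $R=e^{-\gamma'm_A}$. This is a convex function of $m_A$, and each environment jump moves $m_A$ by a fixed nonzero amount. Hence $\LL R\ge cR-C(\eta+p)$. Testing with $mR$ and using \eqref{eq:basic} gives $\E[mR]\le C$. Thus $\E[w\tilde V]\le C$.

Since $z_1^A\le Ce^{-\gamma m_A}V$, we obtain $\E[mz_1^A\one\{m_A>K\}]\le Ce^{-\gamma K/2}$. Together with \eqref{eq:zA}, this gives a fixed $K$ such that
\begin{equation}\label{eq:low}
\E[m\,\one\{m_A\le K\}]\ge c .
\end{equation}

\emph{Step 3: a low zone idles.} In the first environment state, the capacity $7N/8$ of zone $A$ exceeds the total arrival rate by at least $N/8$. Start from a state with $m_A\le K$, and condition on the environment being in its first state throughout $[1,T]$. The expected unused service of zone $A$ in $[0,T]$ is then at least $N(T-1)/8-2N-KN/2$. Fix $T$ so that this is at least $N$.

The conditioning event has probability at least $c$. Given the initial state, the mean of $\int_0^Tu\,dt$ is therefore at least $c$. As in part 1, the mean of $\int_0^Tmu\,dt$ is at least $\max\{c,\ c\,m(0)-C\}\ge c'm(0)$. Stationarity and \eqref{eq:low} now give $\E[mu]\ge c$, which is a contradiction.
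\end{proof}

\end{document}
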